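# On the limits of optimizing the convergence bounds of randomized batch-sampling coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least-squares problems of full column rank, Xie and Yang bound the convergence factor of randomized batch-sampling coordinate descent by $1-\eta$ at the first step and by $1-\xi$ afterwards. They propose optimizing these bounds over the sampling distribution and a diagonal scaling. We show that the optimal $\eta$ lies between $\theta/4$ and $\theta$, where $\theta$ is the value of a semidefinite program with one weight per column. Explicit matrices show that the constant $4$ is best possible. When the batch size is part of the input, estimating the optimal $\eta$ or $\xi$ within any factor below $4$ is NP-hard. The approximation threshold for $\eta$ is therefore exactly $4$. For $\xi$, the program is accurate within $4/(1-\beta)$ when inclusion probabilities are capped at $\beta<1$, and a second relaxation is accurate within $256$ without a cap. The reduction also gives the exact approximation threshold for the best upper paving bound. These results concern the convergence bounds; exact block solves can converge much faster.

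**Keywords:** linear least-squares problem, batch-sampling, diagonal scaling, semidefinite relaxation, hardness of approximation

**MSC codes:** 65F10, 65F20, 68Q17, 90C22

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\|Ax-b\|_2^2,\qquad A\in\mathbb R^{m\times n},\quad \operatorname{rank}(A)=n .$$
Block coordinate descent draws a batch $\tau$ of $q$ coordinates and minimizes over them. Linear convergence in expectation was proved by Leventhal and Lewis [2] for single coordinates and by Needell et al. [3] for column pavings. Gower and Richtárik [4] optimized the sampling probabilities by a semidefinite program with one variable per candidate batch. Optimal probabilities and step sizes for particular sampling families were studied in [5, 6], and optimal diagonal preconditioning in [7].

Xie and Yang [1] recently introduced the randomized batch-sampling coordinate descent (RBSCD) framework. Its bounds depend on an arbitrary distribution $\mathbf P$ on $[n]^q$ and an arbitrary invertible diagonal matrix $S$.

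Choosing batches of small norm is related to the Kadison–Singer problem. Weaver [8] gave a one-sided selection theorem, Marcus, Spielman and Srivastava [9] solved the problem, and Ezeunala and Jiang [10] gave a polynomial-time algorithm with a larger constant. Hardness results for Weaver's two-part problem appear in [11, 12, 13]; see also the factor-two statements in [14]. For selecting columns of minimum spectral norm, the best hardness factor known to us is $2/\sqrt3$ [15].

**Motivation.** Remark 4.2 of [1] poses the joint optimization over $(\mathbf P,S)$ and leaves it unsolved. The experiments there train $\mathbf P$ by gradient steps and search for $S$ on a grid. The full problem is nonconvex and has $n^q+n$ parameters. We ask what bound the best pair can certify, and how accurately that value can be computed.

**Main contributions.** The results, in the notation of Section 2, are the following.

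**(i) A semidefinite description of the optimum.** The best $\eta$ lies in $[\theta/4,\theta]$, and $n$ batches suffice to reach $\theta/4$. If each coordinate enters the batch with probability at most $\beta<1$, then $\xi\le\eta/(1-\beta)$ (Theorem 4.1).

**(ii) Extremal matrices.** For every $\varepsilon\in(0,1)$ there are a matrix and a batch size for which no pair $(\mathbf P,S)$ certifies more than $\theta/(4-\varepsilon)$. This holds for $\eta$, for $\xi$, and for the averaged quantity $\mathbb E\xi_\tau$ of [1] (Theorem 4.2).

**(iii) A matching computational lower bound.** With $q$ part of the input, it is NP-hard to estimate the optimum of any of these three quantities within a factor below $4$ (Theorem 4.3). The same reduction raises the hardness factor for minimum-norm column selection to $2-\varepsilon$, and gives the exact threshold $4$ for upper paving bounds.

**(iv) Unrestricted distributions.** Without a cap on inclusion probabilities, a second relaxation determines the optimal $\xi$ within a factor $256$ (Theorem 4.4).

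Section 2 recalls the bounds and defines the relaxation. Section 3 collects the lemmas and Section 4 proves the theorems. Section 5 gives two closed-form examples, and Section 6 concludes.

Throughout, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the Loewner order, and $\mathbf e_i$ is a standard basis vector. The columns of $A$ are $a_j$, those of $(A^\dagger)^\top$ are $c_j$, and $G=A^\top A$. For $w\in\mathbb R^n$ we write $X(w)=\sum_jw_ja_ja_j^\top$. To *estimate $v$ within a factor $c$* is to compute a number in $[v/c,v]$.

## 2. The RBSCD bounds and their relaxation

Let $1\le q<n$. A *design* consists of an invertible matrix $S=\operatorname{diag}(s_j)$ and a distribution $\mathbf P$ of $\tau=(\tau_1,\dots,\tau_q)\in[n]^q$ under which every index occurs with positive probability. The matrices $A_\tau$ and $S_\tau$ contain the columns and diagonal entries indexed by $\tau$, with repetitions. Put
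$$p_{ij}=\Pr(\tau_i=j),\qquad \gamma_{ij}=\max_{\tau:\,\tau_i=j}\|A_\tau S_\tau\|^2,\qquad d_j=s_j^2\sum_{i:\,p_{ij}>0}\frac{p_{ij}}{\gamma_{ij}} .\tag{2.1}$$
As in [1, Remark 4.3], extrema over batches range over the support of $\mathbf P$. The matrix $\operatorname{diag}(d)$ is the matrix $M^2$ of [1].

For any $d\ge0$, define
$$\eta(d)=\min_{0\ne y\in\operatorname{range}(A)}\frac{y^\top X(d)y}{\|y\|^2},\qquad 
\xi_\tau(d)=\min_{\substack{0\ne y\in\operatorname{range}(A)\\ A_\tau^\top y=0}}\frac{y^\top X(d)y}{\|y\|^2}.$$
For a design we take $d$ from (2.1), omit the argument, and set $\xi=\min_\tau\xi_\tau$. Thus $\eta\le\xi\le\mathbb E\xi_\tau$.

By [1, Theorem 4.1], the mean squared error in the $G$-norm contracts by $1-\eta$ at the first step and by $1-\xi$ at later steps. Under a covariance assumption, [1, Theorem 4.3] replaces $\xi$ by $\mathbb E\xi_\tau$. Column scalings can be absorbed into $S$, so **we assume $\|a_j\|=1$ for all $j$**.

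Let $q/n\le\beta\le1$. A design *has cap $\beta$* if $\Pr(j\in\tau)\le\beta$ for all $j$. Write $\eta^*_\beta$ and $\xi^*_\beta$ for the suprema over such designs. The cap $\beta=1$ imposes no restriction, and $1-\xi_1^*$ is the optimal value in [1, Remark 4.2].

Our relaxation is
$$\theta_\beta=\max\Big\{\eta(d):\ 0\le d_j\le\beta,\ \ \sum_jd_j\le q,\ \ X(d)\preceq I\Big\},\qquad \theta=\theta_1 .\tag{2.2}$$
The conditions $\eta(d)\ge\lambda$ and $X(d)\preceq I$ are equivalent to
$$\lambda G^{-1}\preceq\operatorname{diag}(d)\preceq G^{-1}.$$
Hence (2.2) is a semidefinite program in $n+1$ variables. Its feasible set contains $[0,1/n]^n$ and lies in $[0,1]^n$, and $\theta_\beta\ge\lambda_{\min}(G)/n$. For rational input, the ellipsoid method therefore computes $\theta_\beta$ to any fixed relative accuracy in polynomial time. Unnormalized rational columns are handled by rescaling the variables by the squared column norms.

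Finally, call $w\ge0$ *admissible* if it has at most $q$ nonzero entries and $X(w)\preceq I$.

## 3. Lemmas

The first five lemmas relate designs to the relaxation. The remaining four serve the lower bounds.

**Lemma 3.1.** *The vector $d$ of a design is a convex combination of admissible vectors. Moreover, $d_j\le\Pr(j\in\tau)$, $\sum_jd_j\le q$ and $X(d)\preceq I$.*

*Proof.* For $\tau$ in the support, let $w^\tau_j=\sum_{i:\tau_i=j}s_j^2/\gamma_{ij}$. Then $d=\mathbb Ew^\tau$, the vector $w^\tau$ vanishes outside $\tau$, and
$$X(w^\tau)\preceq A_\tau S_\tau^2A_\tau^\top/\|A_\tau S_\tau\|^2\preceq I .$$
Since $\|a_j\|=1$, this also gives $w_j^\tau\le1$. Taking expectations finishes the proof. ∎

**Lemma 3.2.** *For $d>0$,*
$$\frac1{\xi_\tau(d)}=\Big\|\sum_{j\notin\tau}\frac{c_jc_j^\top}{d_j}\Big\| .\tag{3.1}$$
*Every design with cap $\beta$ satisfies $(1-\beta)\xi\le\eta$.*

*Proof.* Write $y\in\operatorname{range}(A)$ as $\sum_jv_jc_j/\sqrt{d_j}$. Then $a_j^\top y=v_j/\sqrt{d_j}$. So $y^\top X(d)y=\|v\|^2$, and $A_\tau^\top y=0$ means that $v$ vanishes on $\tau$. Also $\|y\|^2=v^\top Rv$, where $R$ is the Gram matrix of the vectors $c_j/\sqrt{d_j}$. Thus $1/\eta=\|R\|$, and $1/\xi_\tau$ is the norm of the principal submatrix of $R$ outside $\tau$. This is (3.1).

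If $v$ is a unit top eigenvector of $R$, then $R\succeq vv^\top/\eta$. Hence $1/\xi\ge1/\xi_\tau\ge\sum_{j\notin\tau}v_j^2/\eta$. Now average over $\tau$. ∎

A real polynomial $f$ is *real stable* if it has no zero whose coordinates all have positive imaginary part. A real point $z$ is *above the roots* of $f$ if $f(z+t)>0$ for all $t\ge0$. Write $\Phi_f^i=\partial_if/f$.

**Lemma 3.3** ([9, Theorems 3.4, 4.1, 4.5, Proposition 3.6, Corollary 3.8, Lemmas 5.9, 5.10]).

*(a) Let $v_1,\dots,v_q$ be independent, finitely supported random vectors, and let $B_i=\mathbb Ev_iv_i^\top$. For some outcome, $\|\sum_iv_iv_i^\top\|$ is at most the largest root of*
$$\prod_i(1-\partial_{z_i})\det\Big(xI+\sum_iz_iB_i\Big)\Big|_{z=0}.$$

*(b) If all $B_i\succeq0$, then $\det(xI+\sum_iz_iB_i)$ is real stable. The operators $1-\partial_j$ preserve real stability.*

*(c) Let $z$ be above the roots of a real stable $f$, with $\Phi_f^j(z)\le1/2$. Then $z$ is above the roots of $g=(1-\partial_j)f$, and $\Phi_g^i(z+2\mathbf e_j)\le\Phi_f^i(z)$ for every $i$.*

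The partition theorem of [9] does not control the sizes of the parts. We need batches of length exactly $q$, with prescribed marginals and no loss in the constant.

**Lemma 3.4.** *Let $\|b_j\|\le1$ and $\pi_j>0$ for $j\in[n]$, with $\sum_j\pi_j=q$ and $\sum_j\pi_jb_jb_j^\top\preceq I$. There is a distribution on at most $n$ tuples in $[n]^q$ such that $\sum_i\Pr(\tau_i=j)=\pi_j$ for all $j$, and each of these tuples satisfies $\|\sum_ib_{\tau_i}b_{\tau_i}^\top\|<4$.*

*Proof.* Call a tuple good if it satisfies the norm bound. We show that for every $y\in\mathbb R^n$ some good tuple has $\sum_iy_{\tau_i}\ge\pi^\top y$. By separation, $\pi$ then lies in the convex hull of the multiplicity vectors of good tuples. These lie in a hyperplane, so $n$ of them suffice by Carathéodory's theorem.

Assume $y_1\ge\dots\ge y_n$. Divide $[0,q)$ into consecutive intervals of lengths $\pi_1,\dots,\pi_n$, and let $j(t)$ be the index of the interval containing $t$. For $i<q$, let $\tau_i=j(t_i)$, with independent $t_i$ uniform on $[i-1,i)$. Let $\tau_q=1$. In every outcome,
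$$y_{\tau_q}\ge\int_0^1y_{j(t)}\,dt,\qquad y_{\tau_i}\ge\int_i^{i+1}y_{j(t)}\,dt\quad(i<q).$$
So $\sum_iy_{\tau_i}\ge\pi^\top y$ always, and it remains to find a good outcome.

Put $B_i=\mathbb Eb_{\tau_i}b_{\tau_i}^\top$ and $B_0=I-\sum_{i=1}^{q-1}B_i\succeq0$. Let $f=\det(xI+\sum_{i=0}^qz_iB_i)$. The point $x=z_0=2$, $z_1=\dots=z_q=0$ is above the roots of $f$. At this point,
$$\Phi_f^i=\operatorname{tr}\big((2I+2B_0)^{-1}B_i\big)\le1/2\qquad(1\le i\le q).$$

For $i=1,\dots,q-1$ in turn, apply $1-\partial_i$ and increase $z_i$ by $2$. Then apply $1-\partial_q$ without a shift. By Lemma 3.3(b,c), the point $x=z_0=\dots=z_{q-1}=2$, $z_q=0$ is above the roots of $F=\prod_{i=1}^q(1-\partial_i)f$.

Since $\sum_{i=0}^{q-1}B_i=I$, we have $F(x;2,\dots,2,0)=F(x+2;0,\dots,0)$. Thus $F(x;0)>0$ for $x\ge4$, and Lemma 3.3(a) supplies a good outcome. ∎

The next lemma is a randomized form of the barrier method [16], in the spirit of [17, 18].

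**Lemma 3.5.** *Let $v_1,\dots,v_T$ be independent, finitely supported random vectors of norm at most $1$. There is a sequential randomized rule that keeps each $v_i$ with probability at least $1/2$, conditionally on the $i$th draw, and always ensures*
$$\sum_{i\text{ kept}}v_iv_i^\top\prec2I+\sum_i\mathbb Ev_iv_i^\top .$$

*Proof.* Let $N_0=2I$, $B_i=\mathbb Ev_iv_i^\top$ and $H_i=N_{i-1}+B_i$. Keep $v_i$ with probability $\max(0,1-v_i^\top H_i^{-1}v_i)$. Set $N_i=H_i-v_iv_i^\top$ if it is kept, and $N_i=H_i$ otherwise. Then $N_i\succ0$ always, which gives the matrix inequality.

By the Sherman–Morrison formula,
$$\mathbb E(N_i^{-1}\mid\text{past})\preceq H_i^{-1}+H_i^{-1}B_iH_i^{-1}\preceq(H_i-B_i)^{-1}=N_{i-1}^{-1}.$$
Hence $\mathbb EH_i^{-1}\preceq\mathbb EN_{i-1}^{-1}\preceq I/2$. Since $H_i$ is independent of the $i$th draw, the probability bound follows. ∎

**Lemma 3.6.** *Let $0\preceq Z\prec\Lambda$ and $\Omega\succ0$, and put $Y=\Lambda(\Lambda-Z)^{-1}\Lambda-\Lambda$. Then*
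$$8\operatorname{tr}\big(Z(\Lambda+\Omega)^{-1}\big)\le\operatorname{rank}(Z)+\operatorname{tr}(\Omega^{-1}Y).$$

*Proof.* Diagonalizing $\Lambda^{-1/2}Z\Lambda^{-1/2}$ gives $Z=\sum_{i=1}^{\operatorname{rank}Z}z_iz_i^\top$, with $z_i^\top\Lambda^{-1}z_j=\mu_i\delta_{ij}$ and $0<\mu_i<1$. The Woodbury formula gives $Y=\sum_iz_iz_i^\top/(1-\mu_i)$.

Fix $i$ and omit it. Put $\nu=z^\top\Omega^{-1}z$ and $c=\nu/(1-\mu)$. Since $zz^\top/\mu\preceq\Lambda$ and $zz^\top/\nu\preceq\Omega$,
$$\frac1{z^\top(\Lambda+\Omega)^{-1}z}\ge\frac1\mu+\frac{1/c}{1-\mu}\ge\Big(1+\frac1{\sqrt c}\Big)^2\ge\frac4{\sqrt c}\ge\frac8{1+c}.$$
The second inequality is Cauchy–Schwarz. Thus $8z^\top(\Lambda+\Omega)^{-1}z\le1+c$, and we sum over $i$. ∎

The following lemma is the main tool. It is an inequality of Alon–Boppana type that allows arbitrary matrix weights, subject to a bound on their total rank. See [19] for weighted graphs and [20] for related norm formulas in free probability. Its second step is the classical Green's function recursion on a tree.

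**Lemma 3.7.** *Let $h\ge3$ be an integer. Consider a finite simple bipartite graph between $N$ sites $x$ and a set of patches $t$, with no cycle of length at most $4h$. For each patch, let $Z_t\in\mathbb R^{N\times N}$ be positive semidefinite and supported on the rows and columns of its neighborhood $\partial t$. If $\sum_tZ_t\preceq I$ and $\sum_t\operatorname{rank}(Z_t)\le N$, then*
$$\Big(1-\frac2h\Big)\sum_t\operatorname{tr}Z_t\le\frac N4+h\sum_x\max_t\,(Z_t)_{xx}.$$

*Proof.* After multiplying each $Z_t$ by $1-2/h$, it suffices to assume $\sum_tZ_t\preceq(1-2/h)I$ and prove
$$\sum_t\operatorname{tr}Z_t\le N/4+h\sum_x\max_t(Z_t)_{xx}.\tag{3.2}$$
Delete the sites at which every $(Z_t)_{xx}$ vanishes, and then the isolated patches. At most $N$ sites remain. We regard $Z_t$ as a matrix indexed by $\partial t$.

*Step 1: unfolding into trees.* Let $T_k(x)$ be the tree of non-backtracking walks from $x$ of length at most $2k$. Each walk is a copy of its endpoint. A copy of a patch $t$ is adjacent to exactly one copy of each site in $\partial t$. Place $Z_t$ on these copies, and let $L_k(x)$ be the sum of all the matrices so placed.

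For $r\in[h]$, remove the patch copies at depths $2i-1$ with $i\equiv r\pmod h$. Each remaining component has diameter at most $4(h-1)$. It maps injectively into the graph, because two copies of one vertex would produce a short cycle. The remaining sum is therefore block diagonal and bounded by $(1-2/h)I$. Each patch copy survives for $h-1$ values of $r$, so
$$L_k(x)\preceq\frac{h-2}{h-1}I\preceq\Big(1-\frac1h\Big)I.\tag{3.3}$$

*Step 2: a fixed point.* For $x\in\partial t$, consider the root of $T_k(x)$ together with its branch through $t$. Let $L'$ be the sum of the matrices on that branch, and define
$$\sigma^{(k)}_{tx}=\max\Big\{v^\top L'v-\sum_{y\ne\mathrm{root}}v_y^2:\ v_{\mathrm{root}}=1\Big\}.$$
The maximum exists by (3.3). Extending vectors by zero shows that $\sigma^{(k)}_{tx}$ is nondecreasing in $k$ and is at least $(Z_t)_{xx}$ for $k\ge1$. Different branches share only the root, so
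$$1-\sum_{t:\,x\in\partial t}\sigma_{tx}^{(k)}=\min_{v_{\mathrm{root}}=1}v^\top(I-L_k(x))v\ge1/h .$$
Hence the limits $\sigma_{tx}\ge0$ exist, and $r_x=1-\sum_t\sigma_{tx}$ lies in $[1/h,1)$.

Now take a patch $t$ with its neighbors, and attach to each $y\in\partial t$ the branches of $T_k(y)$ through the patches $t'\ne t$. The result is a subtree of $T_{k+1}(x)$ for every $x\in\partial t$. If $L''$ is the sum of its matrices, then $I-L''\succeq I/h$ by (3.3).

Minimizing $v^\top(I-L'')v$ over the variables outside $\partial t$ leaves the quadratic form of
$$\Lambda_t^{(k)}-Z_t\succeq I/h,\qquad\text{where }\ \Lambda_t^{(k)}=\operatorname{diag}\Big(1-\sum_{t'\ne t}\sigma^{(k)}_{t'y}\Big)_{y\in\partial t}.$$
Minimizing over all variables subject to $v_x=1$ gives
$$\frac1{[(\Lambda_t^{(k)}-Z_t)^{-1}]_{xx}}=1-\sum_{t'\ne t}\sigma^{(k)}_{t'x}-\sigma^{(k+1)}_{tx}.$$
Let $k\to\infty$ and put $\Lambda_t=\operatorname{diag}(r_x+\sigma_{tx})_{x\in\partial t}$. We obtain
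$$\Lambda_t\succ Z_t,\qquad[(\Lambda_t-Z_t)^{-1}]_{xx}=1/r_x .\tag{3.4}$$

*Step 3: using the rank bound.* Apply Lemma 3.6 to $Z_t$, $\Lambda_t$ and
$$\Omega_t=\operatorname{diag}\big((1-r_x)(r_x+\sigma_{tx})/r_x\big)_{x\in\partial t}.$$
By (3.4), the corresponding matrix $Y_t$ has diagonal entries $(r_x+\sigma_{tx})\sigma_{tx}/r_x$. Therefore
$$\sum_t\operatorname{tr}(\Omega_t^{-1}Y_t)=\sum_x\sum_t\frac{\sigma_{tx}}{1-r_x}\le N .$$
The diagonal matrix $(\Lambda_t+\Omega_t)^{-1}$ has entries $r_x/(r_x+\sigma_{tx})\ge1-h\sigma_{tx}$. Summing Lemma 3.6 over the patches yields
$$8\sum_t\sum_{x\in\partial t}(Z_t)_{xx}(1-h\sigma_{tx})\le2N .$$
Since $\sum_t\sigma_{tx}\le1$, this proves (3.2). ∎

Both lower bounds use the following construction.

**Templates.** A *template* consists of finite sets $C$ and $\mathcal L$, an integer $K\ge4$, and rational unit vectors $z_{e,\alpha}\in\mathbb R^{C\times\mathcal L}$ for $e\in C$ and $\alpha\in[K]$. It is *$\delta$-diffuse* if, for all $f\ge0$ with $\sum_\alpha f_{e,\alpha}\le1$ for every $e$, the squared diagonal entries of $\sum_{e,\alpha}f_{e,\alpha}z_{e,\alpha}z_{e,\alpha}^\top$ sum to at most $\delta^2|C|$.

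**A graph of large girth.** Fix $h\ge3$ and let $J=|C||\mathcal L|$. We follow Margulis [21]. The matrix $E=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose freely generate a free group. Hence so do the $J$ matrices $E^iE^\top E^{-i}$, $i\in[J]$, which we denote by $g_{c,\ell}$.

These matrices and their inverses have maximum row sum norm at most $3(2J+1)^2$. Let
$$p=\big(3(2J+1)^2\big)^{4h}+2,\qquad\Gamma=SL_2(\mathbb Z/p\mathbb Z).$$
A nonempty reduced word of length at most $4h$ in the $g_{c,\ell}$ is an integer matrix other than $I$, with entries at most $p-2$ in absolute value. It is therefore not the identity in $\Gamma$.

Take sites $C\times\Gamma$ and patches $\Gamma$, and join $t$ to the $J$ sites $(c,tg_{c,\ell})$. A cycle of length $2k$ gives a relation $\prod_{i=1}^kg_{c_i,\ell_i}g_{c_i,\ell_i'}^{-1}=1$. This word is reduced, because consecutive patches differ and consecutive sites differ. So there is no cycle of length at most $4h$.

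**The lift.** Let $\iota_t:\mathbb R^{C\times\mathcal L}\to\mathbb R^{C\times\Gamma}$ be the isometry sending $\mathbf e_{c,\ell}$ to $\mathbf e_{c,tg_{c,\ell}}$. Put
$$\rho=\frac{h^2-2}{h^2+2},\qquad\kappa=\frac{2h}{h^2+2},\qquad\text{so that }\rho^2+2\kappa^2=1 .$$
The *$h$-lift* of the template is the matrix $A$ with unit columns
$$a_{t,e,\alpha}=\begin{pmatrix}\rho\,\iota_tz_{e,\alpha}\\ \kappa\,\mathbf e_{t,e}\\ \kappa\,\mathbf e_{t,e,\alpha}\end{pmatrix},\qquad(t,e,\alpha)\in\Gamma\times C\times[K],\tag{3.5}$$
together with the batch size $q=|C||\Gamma|$. Thus $n=Kq$ and $A=\binom{B}{\kappa I}$, where $B$ has $2q$ rows. In particular $G\succeq\kappa^2I$. For fixed $h$, the lift is computable in polynomial time.

**Lemma 3.8.** *For every $\varepsilon\in(0,1)$ there are $h\ge3$ and $\delta>0$ such that the $h$-lift of any $\delta$-diffuse template with $K\ge24/\varepsilon$ has the following properties.*

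*(a) Every admissible $w$ satisfies $\sum_jw_j\le q/(4-\varepsilon/2)$.*

*(b) Every convex combination $d$ of admissible vectors and every $\tau\in[n]^q$ satisfy*
$$\xi_\tau(d)\le\frac{\kappa^2}{(4-\varepsilon)K}.$$

*Proof.* (a) Put
$$Z_t=\rho^2\sum_{e,\alpha}w_{t,e,\alpha}\,\iota_tz_{e,\alpha}z_{e,\alpha}^\top\iota_t^\top .$$
The first diagonal block of $X(w)\preceq I$ gives $\sum_tZ_t\preceq I$. The ranks sum to at most $q$, which is the number of sites. The second diagonal block gives $\kappa^2\sum_\alpha w_{t,e,\alpha}\le1$ for all $t,e$.

Diffuseness therefore yields $\sum_x(Z_t)_{xx}^2\le\delta^2|C|/\kappa^4$ for each $t$. By Cauchy–Schwarz,
$$\sum_x\max_t(Z_t)_{xx}\le\Big(q\sum_{t,x}(Z_t)_{xx}^2\Big)^{1/2}\le\delta q/\kappa^2 .$$
Lemma 3.7 now gives
$$\rho^2\Big(1-\frac2h\Big)\sum_jw_j\le q\Big(\frac14+\frac{h\delta}{\kappa^2}\Big).$$
Choose $h$ with $4\rho^2(1-2/h)>4-\varepsilon/2$, and then choose $\delta$ small enough.

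(b) The vectors $x$ that vanish on $\tau$ and satisfy $Bx=0$ form a subspace of dimension at least $(K-3)q$. For a unit vector $x$ in it, $y=Ax$ has $A^\top y=\kappa^2x$ and $\|y\|=\kappa$. So $A_\tau^\top y=0$, and the Rayleigh quotient of $X(d)$ at $y$ is $\kappa^2\sum_jd_jx_j^2$. Averaging over an orthonormal basis of the subspace and using (a),
$$\xi_\tau(d)\le\frac{\kappa^2\sum_jd_j}{(K-3)q}\le\frac{\kappa^2}{(K-3)(4-\varepsilon/2)}\le\frac{\kappa^2}{(4-\varepsilon)K}.\qquad∎$$

The last lemma concerns a standard game. For a $5$-regular graph $H$ and $r\ge1$, let $U=E(H)^r$ and $V=V(H)^r$. Join $u\in U$ to $v\in V$ when $v_i$ is an endpoint of $u_i$ for all $i$. The degrees are $2^r$ on $U$ and $5^r$ on $V$.

A label $\alpha$ for $u$ gives a proper $3$-coloring of each edge $u_i$ separately, so there are $6^r$ labels. A label for $v$ is an element of $[3]^r$. Restricting the colorings to the endpoints $v_i$ defines a map $\pi_{uv}$. The edge $uv$ is satisfied if $\pi_{uv}$ sends the label of $u$ to the label of $v$.

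**Lemma 3.9** ([22, 23]). *There is $\omega<1$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs $H$ from $5$-regular graphs for which, for every $r$, no labeling satisfies more than a fraction $\omega^r$ of the edges $uv$.*

Indeed, [22] shows that for some $\psi<1$ it is NP-hard to distinguish $3$-colorable $5$-regular graphs from those in which at most a fraction $\psi$ of the edges can be properly colored. In the latter case the game with $r=1$ has value at most $(1+\psi)/2$, and parallel repetition [23] applies.

## 4. Analysis of the optimized bounds

Theorem 4.1 compares the optimal bounds with the relaxation. Theorems 4.2 and 4.3 show that the factor $4$ is sharp for this relaxation and, unless $\mathrm P=\mathrm{NP}$, for every polynomial-time estimate. Theorem 4.4 treats $\xi$ without a cap.

**Theorem 4.1.** *Let $A$ have full column rank, $1\le q<n$ and $q/n\le\beta\le1$. Then*
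$$\theta_\beta/4\le\eta_\beta^*\le\theta_\beta,$$
*and some design with cap $\beta$ and at most $n$ batches has $\eta\ge\theta_\beta/4$. If $\beta<1$, then also*
$$\theta_\beta/4\le\xi^*_\beta\le\theta_\beta/(1-\beta).$$

*Proof.* The upper bounds follow from Lemmas 3.1 and 3.2.

Let $d^*$ solve (2.2). All its entries are positive, since $\theta_\beta>0$. As $n\beta\ge q$, we can choose $\pi$ with $d_j^*\le\pi_j\le\beta$ and $\sum_j\pi_j=q$. Set $s_j^2=d_j^*/\pi_j$.

The vectors $b_j=s_ja_j$ satisfy the hypotheses of Lemma 3.4. The resulting distribution has $\Pr(j\in\tau)\le\pi_j\le\beta$ and $\gamma_{ij}<4$. By (2.1), $d_j\ge s_j^2\pi_j/4=d_j^*/4$. Hence $\xi\ge\eta\ge\theta_\beta/4$. ∎

**Remark 4.1.** The value $\theta_\beta$ is efficiently computable, but the design in Theorem 4.1 is only shown to exist. For $\beta=1$, a design with $\eta\ge\theta/14$ can be sampled from $d^*$ in an expected polynomial number of arithmetic operations, as follows.

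Draw $2q$ independent indices from $\pi/q$ and apply Lemma 3.5 to the corresponding vectors $b_j$. At least $q$ are kept on average, so at least $q$ are kept with probability at least $1/(q+1)$. Repeating until this happens gives a fixed batch $\tau^0$ with $\|A_{\tau^0}S_{\tau^0}\|^2<4$.

To sample a batch, draw $q$ fresh indices, apply Lemma 3.5, and fill each rejected position $i$ with $\tau_i^0$. Then $\gamma_{ij}<3+4$ and $\sum_ip_{ij}\ge\pi_j/2$. Thus $d\ge d^*/14$.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ and $\beta\in(0,1]$, there are an explicit matrix $A$ of full column rank and a batch size $q\le\beta n$ such that every design, with or without a cap, satisfies*
$$\eta\le\xi\le\mathbb E\xi_\tau\le\theta_\beta/(4-\varepsilon).$$

*Proof.* Take $h$ and $\delta$ from Lemma 3.8. Let $K\ge\max(24/\varepsilon,\delta^{-2},\beta^{-1})$ be a power of $4$. Consider the template with $|C|=1$ and $\mathcal L=[K]$ whose vectors are the columns of a normalized Hadamard matrix of order $K$. Each of the $K$ diagonal entries in the definition of diffuseness is at most $1/K$, so the template is $\delta$-diffuse.

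Let $A$ be its $h$-lift. Every site has $K$ neighbors, so $\sum_t\iota_t\iota_t^\top=KI$. The three block rows in (3.5) therefore have squared norms $\rho^2K$, $\kappa^2K$ and $\kappa^2$. Thus $\kappa^2I\preceq G\preceq KI$.

The vector with all entries $1/K$ is feasible in (2.2), which gives $\theta_\beta\ge\kappa^2/K$. Lemmas 3.1 and 3.8(b) complete the proof. ∎

The next reduction is modeled on Feige's reduction for covering problems [24], with Lemma 3.7 in place of the counting property of partition systems. The use of color permutations comes from [22].

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$ and $\beta\in(0,1]$. There are an integer $K\ge1/\beta$ and a rational $\lambda>0$ for which the following problem is NP-hard. Given $q$ and a rational matrix $A$ of full column rank with $n=Kq$ unit columns, distinguish between these cases.*

*(Yes) The columns split into $K$ orthonormal blocks of size $q$, and sampling these blocks uniformly with $S=I$ gives $\eta\ge\lambda$.*

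*(No) Every design has $\eta\le\xi\le\mathbb E\xi_\tau\le\lambda/(4-\varepsilon)$. Moreover, $\|A_\tau\|^2\ge4-\varepsilon$ for every $\tau\in[n]^q$.*

*Proof.* Take $h$ and $\delta$ from Lemma 3.8. Fix $r$ such that $81\omega^r\le\delta^2$ and $K=6^r\ge\max(24/\varepsilon,1/\beta)$. Put $\lambda=\kappa^2/K$.

*Construction.* Given $H$ as in Lemma 3.9, let $C$ be the edge set of the bipartite graph on $U\cup V$, and let $\mathcal L=[3]^r$. Write $u(e)$ and $v(e)$ for the endpoints of $e\in C$.

For every $\Delta$ there is a rational orthogonal matrix of order $\Delta$ with squared entries at most $3/\Delta$. To see this, factor the orthogonal discrete cosine matrix, whose squared entries are at most $2/\Delta$, into Householder reflections. Then approximate the reflection vectors by rational ones. We need only the two fixed orders $2^r$ and $5^r$.

Let $Q^U\in\mathbb R^{C\times C}$ be block diagonal, with such a block on the edges at each $u\in U$. Define $Q^V$ likewise, and put $Q=Q^VQ^U$. This matrix is orthogonal. In $Q_{ce}=\sum_{e'}Q^V_{ce'}Q^U_{e'e}$, only the edge $e'$ joining $u(e)$ to $v(c)$ can contribute. Hence
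$$Q_{ce}^2\le9/10^r,\qquad Q_{ce}=0\ \text{ unless }u(e)\sim v(c).$$
Identify the labels of each $u$ with $[K]$, and define the unit vectors
$$z_{e,\alpha}=\sum_{c:\ v(c)\sim u(e)}Q_{ce}\,\mathbf e_{c,\,\pi_{u(e)v(c)}(\alpha)} .$$
Let $A$ be the $h$-lift of this template. Since $h$ and $r$ are fixed, the construction takes polynomial time.

*The colorable case.* Let $(\alpha_u),(\ell_v)$ be a labeling that satisfies every edge. Then $z_{e,\alpha_{u(e)}}$ is column $e$ of $Q$, with entry $c$ placed at position $(c,\ell_{v(c)})$. These vectors are orthonormal.

Their images under $\iota_t$ are supported on the sites $(c,tg_{c,\ell_{v(c)}})$, and these sets are disjoint for different $t$. The last two components of (3.5) are orthogonal for different pairs $(t,e)$. So the $q$ columns $a_{t,e,\alpha_{u(e)}}$ are orthonormal.

Fix a proper coloring of $H$, and permute the three colors independently in each of the $r$ coordinates. This gives $6^r$ satisfying labelings, in which each $u$ receives each of its labels exactly once. The corresponding blocks partition the columns.

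Uniform sampling of these blocks with $S=I$ has $\gamma_{ij}=1$ and $d_j=1/K$. Since $G\succeq\kappa^2I$, we get $\eta\ge\lambda$.

*The other case.* We show that the template is $\delta$-diffuse. Given $f$ as in the definition, put
$$f_u(\alpha)=2^{-r}\sum_{e:\,u(e)=u}f_{e,\alpha},\qquad f_v(\ell)=5^{-r}\sum_{u\sim v}\ \sum_{\alpha:\,\pi_{uv}(\alpha)=\ell}f_u(\alpha).$$
Each $f_u$ and $f_v$ has total mass at most $1$. The diagonal entry at $(c,\ell)$ is at most $9f_{v(c)}(\ell)$. The squared diagonal entries therefore sum to at most
$$81\cdot5^r\sum_v\sum_\ell f_v(\ell)^2=81\sum_{uv\in C}\sum_\alpha f_u(\alpha)\,f_v(\pi_{uv}(\alpha)).$$

Complete each $f_u$ and $f_v$ to a probability distribution and draw all labels independently. The last double sum is at most the expected number of satisfied edges, which is at most $\omega^r|C|$. So the template is $\delta$-diffuse.

Lemmas 3.1 and 3.8(b) give the bound for designs. Finally, the multiplicity vector of $\tau$ divided by $\|A_\tau\|^2$ is admissible and has sum $q/\|A_\tau\|^2$. Lemma 3.8(a) gives $\|A_\tau\|^2\ge4-\varepsilon$. ∎

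**Remark 4.2.** The design in the Yes case has cap $1/K\le\beta$. Thus, for each fixed rational $\beta$, the value $\eta_\beta^*$ can be estimated in polynomial time within every factor above $4$, and it is NP-hard to do so within any factor below $4$. For $\xi^*_\beta$ with $\beta<1$, the threshold lies between $4$ and $4/(1-\beta)$. The hardness statement also holds for the unrestricted value $\xi_1^*$.

**Remark 4.3.** Lemma 3.8 covers all convex combinations of admissible vectors. The factor $4$ therefore persists if each batch has its own scaling and $\gamma_{ij}$ is replaced by the squared norm of the scaled batch actually drawn.

It also governs the iteration
$$x^{(k+1)}=x^{(k)}+\operatorname{diag}(w^{(k)})A^\top(b-Ax^{(k)}),$$
with independent, identically distributed admissible $w^{(k)}$. The matrix propagating its mean error has spectral radius exactly $1-\eta(\mathbb Ew^{(k)})$. The best such gap lies in $[\eta_1^*,\theta]$, and its approximation threshold is again $4$.

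**Remark 4.4.** By Theorem 4.3, the minimum spectral norm of $q$ columns is NP-hard to estimate within any factor below $2$.

Next, let $\Pi$ be the minimum of $\max_T\|A_T\|^2$ over partitions of the unit columns into at most $K$ blocks. This is the upper paving bound that enters [3]. Corollary 1.5 of [9], applied after completing the columns to a tight frame, gives $\Pi\le(1+\|A\|/\sqrt K)^2$. Consequently,
$$\max(1,\|A\|^2/K)\le\Pi\le4\max(1,\|A\|^2/K).$$
In the Yes case $\Pi=1$. In the No case some block has at least $q$ columns, so $\Pi\ge4-\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time estimate of $\Pi$ has a better constant factor than this one.

Without a cap, a design can place some coordinates in every batch, which removes them from (3.1). To account for this, let $\widehat\theta$ be the supremum of the $\lambda>0$ for which there are $u\in[0,1]^n$ and $g,y\ge0$ with
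$$\begin{gathered}\sum_ju_j\ge n-q,\qquad X(g)\preceq I,\qquad\sum_jy_jc_jc_j^\top\preceq I,\\ g_j\le u_j(1-u_j),\qquad y_j\|c_j\|^2\le u_j,\qquad g_jy_j\ge\lambda u_j^2\qquad(j\in[n]).\end{gathered}\tag{4.1}$$
For fixed $\lambda$, this is a semidefinite feasibility problem in $3n$ variables.

**Theorem 4.4.** *For every $A$ of full column rank and $1\le q<n$,*
$$\widehat\theta/256\le\xi_1^*\le\widehat\theta .$$

*Proof.* Given a design, set
$$\lambda=\xi,\qquad u_j=\Pr(j\notin\tau),\qquad g_j=u_jd_j,\qquad y_j=\xi u_j/d_j .$$
By (3.1), $\xi\sum_{j\notin\tau}c_jc_j^\top/d_j\preceq I$ for every batch in the support. Averaging gives the matrix constraint on $y$. Taking a single term gives $y_j\|c_j\|^2\le u_j$. The other constraints follow from the definitions and Lemma 3.1. Hence $\xi\le\widehat\theta$.

Conversely, suppose (4.1) holds. For $u_j>0$, define
$$f_j=g_j/u_j\in(0,1-u_j],\qquad a_j'=\sqrt{f_j}\,a_j,\qquad c_j'=\sqrt{\lambda/f_j}\,c_j .$$
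Since $\lambda/f_j\le y_j/u_j$, these vectors have norm at most $1$, and
$$\sum_ju_ja_j'a_j'^\top\preceq I,\qquad\sum_ju_jc_j'c_j'^\top\preceq I .$$

Let $b_j=\frac1{\sqrt2}\binom{a_j'}{c_j'}$, $F_0=\{j:u_j\ge1/4\}$ and $F_1=\{j:0<u_j<1/4\}$. For $j\in F_1$, independently let $v_j=b_j$ with probability $4u_j$, and $v_j=0$ otherwise. Apply Lemma 3.5. In some outcome, the indices of the kept nonzero vectors form a set $J$ with $|J|\ge2\sum_{F_1}u_j$.

For $F=F_0\cup J$ we have $\sum_Fb_jb_j^\top\preceq2I+4\sum_ju_jb_jb_j^\top$. The two diagonal blocks give
$$\sum_Fa_j'a_j'^\top\preceq8I,\qquad\sum_Fc_j'c_j'^\top\preceq8I.\tag{4.2}$$
The set $F$ is nonempty because $|F|\ge\sum_ju_j\ge1$. The integer $q'=|F|-(n-q)$ satisfies
$$q'\ge|F|-\sum_ju_j\ge\sum_{F_0}(1-u_j)+\frac{|J|}2\ge\frac12\sum_Ff_j>0 .$$

Choose $\pi_j\ge f_j/8$ on $F$ with sum $q'$, and set $s_j^2=f_j/(8\pi_j)$. By (4.2), Lemma 3.4 applies to the vectors $s_ja_j$, $j\in F$, with batch size $q'$.

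Append all $q-q'$ indices outside $F$ to every resulting tuple. Give them scalings $s_j>0$ so small that $\|A_\tau S_\tau\|^2\le4$ still holds. This design has $d_j\ge f_j/32$ on $F$, and every omitted index lies in $F$. By (3.1) and (4.2), $1/\xi\le32\cdot8/\lambda$. ∎

## 5. Examples

Two small examples, computed by hand, show the scope of the results. Let $G_0=\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$ with $0<c<1$.

### 5.1. The role of the cap

Take $G=\operatorname{diag}(G_0,I_2)$ and $q=3$. Testing $\lambda G^{-1}\preceq\operatorname{diag}(d)\preceq G^{-1}$ on $\mathbf e_1\pm\mathbf e_2$ gives $\theta\le(1-c)/(1+c)$.

Sampling $(1,2,3)$ and $(1,2,4)$ uniformly with $S=I$ gives $\xi=1/(2(1+c))>1/4$. Thus $\xi_1^*/\theta$ is unbounded as $c\to1$. The upper bound on $\xi$ in Theorem 4.1 needs the cap, and the unrestricted problem needs a different relaxation, such as (4.1).

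### 5.2. Certified and actual rates

Take $G=\operatorname{diag}(G_0,G_0)$ and $q=2$. Testing on $\mathbf e_1-\mathbf e_2$ and $\mathbf e_3-\mathbf e_4$, and using $\sum_jd_j\le2$, gives $\theta\le(1-c)/2$.

Sampling $(1,3)$ and $(2,4)$ uniformly with $S=I$ attains $\eta=(1-c)/2$ and has $\xi=(1+c)\eta$. So the factor $1/(1-\beta)$ in Lemma 3.2 is sharp at $\beta=1/2$.

With this $\eta$-optimal design, each exact block solve after the first retains at least a fraction $c^2$ of the squared error. Sampling $(1,2)$ and $(3,4)$ uniformly instead halves the mean squared error at every step, although its certificate with $S=I$ is only $\eta=\xi=(1-c)/(2(1+c))$. Maximizing $\eta$ can therefore select an arbitrarily slower method. Our theorems do not limit the actual rate of exact block solves.

## 6. Conclusions

Optimizing the first-step RBSCD bound over all distributions and scalings achieves the value of a small semidefinite program up to a factor $4$. Explicit matrices approach this factor, and every smaller factor is NP-hard to guarantee. Both lower bounds also apply to the restricted-subspace and averaged bounds of [1]. For the restricted-subspace bound, the factor $4$ is asymptotically exact as the cap tends to zero.

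Two questions are not settled here. One is the best constant for $\xi_1^*$, for which we have hardness below $4$ and a relaxation within $256$. The other is whether the factor $14$ of the sampler in Remark 4.1 can be reduced to $4+\varepsilon$ in polynomial time.
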